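\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dl}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\dle}{\mathcal{DL}^{\exists}}
\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\cx}[2]{\xrightarrow{#1\,|\,#2}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\n}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}

\title{A regularity dichotomy for inverse-free role chains in description logics with existential quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which inverse-free role chain axioms can be combined with full existential quantification in two expressive description logics, under the standard semantics. Fix a finite set $P$ of such axioms. Knowledge bases may contain further role inclusions, provided that these obey the ordering restriction of $\sroiq$ and have no role of $P$ on their left-hand sides.

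The first logic is an existential variant of $\dl$, with Boolean operations on simple roles and two equivalence roles, but without number restrictions or data types. Its consistency problem over $P$ is decidable if and only if $P$ is regular. The second logic is $\sroiq$. Its consistency problem over $P$ is \textsc{N2ExpTime}-complete if $P$ is regular, and \textsc{Ackermann}-hard otherwise. The lower bounds hold for every single non-regular $P$. They rest on a quantitative, one-sided Myhill--Nerode theorem for the sentential forms of context-free grammars.
\end{abstract}

\section{Introduction}

Role inclusion axioms (RIAs) $B_1\ldots B_q\sqsubseteq A$ are the main rule-like feature of description logics (DLs). The DL $\dl$, for which Cantone, Nicolosi-Asmundo, and Santamaria designed a KE-tableau reasoner \cite{CNS18}, accepts arbitrary RIAs together with Boolean operations on roles. In exchange, its axioms cannot introduce new individuals. The authors close their paper by proposing to reach full existential and universal quantification through a restricted form of relational composition. This raises the question of how severe the restriction has to be.

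A sufficient restriction has long been known. A set of RIAs is a context-free grammar \cite{FP88}, and it is \emph{regular} if, for each role, the chains derivable from that role form a regular language. Regular sets can be compiled into automata \cite{Dem01,DN05,HS04}. The ordering condition of $\sroiq$ \cite{HKS06} guarantees regularity, and Kazakov \cite{Kaz10} gave a more liberal condition that can represent every regular set.

Much less is known about necessity. Consistency is undecidable when arbitrary RIAs are part of the input \cite{BGM98,HS04}. A recent report observes that even the wording of the OWL~2 specification admits such encodings \cite{OWL26}. Undecidability is also known for particular non-regular path languages in extensions of $\mathcal{ALC}_{\mathsf{reg}}$ \cite{Bed24}. None of these results excludes that some other non-regular set of RIAs could be added to $\sroiq$ at moderate cost. Indeed, propositional dynamic logic has large decidable non-regular extensions \cite{LLS07}.

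In this paper we exclude it for all RIAs without inverses. For a fixed finite set $P$ of such RIAs we consider two logics, defined in Section~\ref{sec:logics}. The logic $\sroiq[P]$ is $\sroiq$ extended with $P$. The logic $\dle[P]$ has full quantification, the role constructs of $\dl$ on simple roles, and two equivalence roles, but no number restrictions or data types. Both allow auxiliary ordered RIAs in which the roles of $P$ occur only on the right. Theorems~\ref{thm:dle} and~\ref{thm:sroiq} give the following classification of consistency over arbitrary models.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
 & $P$ regular & $P$ not regular\\
\hline
$\dle[P]$ & decidable & undecidable\\
$\sroiq[P]$ & \textsc{N2ExpTime}-complete & \textsc{Ackermann}-hard\\
\hline
\end{tabular}
\end{center}
The first column follows from known techniques, and the second is our contribution. For $\sroiq[P]$ we obtain undecidability only under an additional assumption on $P$ (Corollary~\ref{cor:pump}).

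Two obstacles have to be overcome. First, Zetzsche, Kuske, and Lohrey \cite{ZKL17} showed how to count with an arbitrary non-regular language, but their method uses complementation. RIAs give only one-sided access to a language: an ontology can forbid a path with a derivable label, but it cannot detect that a label is underivable. Second, a first-order theory cannot demand that a derivation tree be finite, and an infinite tree proves nothing.

Theorem~\ref{thm:sep} deals with both. Every non-regular $P$ has $n$ pairs of derivations that can be told apart by non-membership alone, and these have balanced descriptions of height polynomial in $n$. So $n$ individuals that can already be told apart provide a clock, and this clock forces the derivations for $n+1$ further individuals to be finite. The construction can then be repeated.

Theorem~\ref{thm:sep} is related to the order-theoretic regularity criterion of \cite{EHR83} and to fooling sets \cite{GS96}. Its proof uses Simon's factorization forests \cite{Sim90}.

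\section{Preliminaries}

\subsection{Role chains and their grammar}

Throughout, $P$ is a fixed finite set of RIAs $B_1\ldots B_q\sqsubseteq A$, where $q\ge1$ and $A,B_1,\ldots,B_q$ are role \emph{names}. We write $\Sigma$ for the set of role names in $P$, and we read each RIA as a production $A\to B_1\ldots B_q$. For $A\in\Sigma$, let
\[
L(A)=\{w\in\Sigma^+ : A\Rightarrow^* w\}.
\]
There is no distinction between terminals and nonterminals, so $L(A)$ consists of all sentential forms. The set $P$ is \emph{regular} if every $L(A)$ is regular. Given arbitrary relations for the letters of $\Sigma$, their least extension satisfying $P$ joins two elements by $A$ exactly when some path between them spells a word of $L(A)$.

A \emph{context} is a tuple $(A,w,B,y)$ with $A,B\in\Sigma$, $w,y\in\Sigma^*$, and $wBy\in L(A)$. Its \emph{type} is $(A,B)$ and its \emph{size} is $\max(|w|,|y|)$. In a derivation tree of a context, the \emph{spine} is the path from the root to the displayed occurrence of $B$.

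Contexts $(A,w,B,y)$ and $(A',w',B',y')$ are \emph{apart} if
\[
w'By\notin L(A)\quad\text{or}\quad wB'y'\notin L(A').
\]
Two $k$-tuples of contexts are apart if their $i$-th components are apart for some $i$.

\subsection{The logics $\sroiq[P]$ and $\dle[P]$}\label{sec:logics}

We assume familiarity with $\sroiq$ \cite{HKS06}. A set $Q$ of RIAs is \emph{ordered} if there is a strict partial order $\prec$ on role names such that each RIA has one of the forms
\[
RR\sqsubseteq R,\qquad R^-\sqsubseteq R,\qquad u\sqsubseteq R,\qquad Ru\sqsubseteq R,\qquad uR\sqsubseteq R,
\]
where $u$ is a nonempty word of role names $\prec R$ and their inverses.

In a knowledge base (KB) \emph{over} $P$, the set of RIAs is $P\cup Q$, where $Q$ is ordered and no role of $\Sigma$, inverted or not, occurs on a left-hand side of $Q$. The \emph{non-simple} role names form the least set that contains $\Sigma$ and the right-hand side of every RIA whose left-hand side has length at least two or mentions a non-simple role.

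A $\sroiq[P]$-KB is a KB over $P$ that otherwise follows the syntax of $\sroiq$. In particular, number restrictions use simple roles only. Transitivity and symmetry axioms count as RIAs.

For $\dle[P]$, \emph{simple role terms} are built from simple role names by the abstract role constructs of $\dl$. These are the universal role, inverse, $\neg$, $\sqcap$, $\sqcup$, domain and range restriction, $id(C)$, and $C\times D$. Concepts are built from concept names and nominals by Boolean operations, $\exists R.C$, and $\forall R.C$, where $R$ is a role name, its inverse, or a simple role term. A $\dle[P]$-KB is a KB over $P$ whose other axioms are concept inclusions, concept and role assertions, and inclusions between simple role terms. Two distinguished simple role names $E_0,E_1$ must be interpreted as equivalence relations.

\subsubsection{Reasoning with regular chains.}
A KB is \emph{consistent} if it has a model, finite or infinite. The regular case is handled by a standard argument, which we recall.

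\begin{proposition}\label{prop:upper}
If $P$ is regular, then consistency is decidable for $\dle[P]$ and \textsc{N2ExpTime}-complete for $\sroiq[P]$.
\end{proposition}
\begin{proof}
For a role outside $\Sigma$, the derivable chains are recognized by an automaton of at most exponential size \cite{HKS06}. For $A\in\Sigma$, take a fixed automaton for $L(A)$. In parallel with each transition on $B$, add automata for the left-hand sides of the RIAs $u\sqsubseteq B$ in $Q$.

Now put the KB in negation normal form. Replace each $\forall R.C$ with $R$ non-simple by concept names that track the automaton for $R$, and delete the RIAs with a non-simple right-hand side \cite{DN05,Kaz08}. Every model of the old KB expands to a model of the new one. Conversely, closing the non-simple roles under the RIAs turns a model of the new KB into a model of the old one, and it changes no simple role.

For $\dle[P]$ the result lies in two-variable logic with equality and two equivalence relations, which is decidable \cite{KO12}. For $\sroiq[P]$ it is an exponentially large sentence of two-variable logic with counting, whose satisfiability problem is in \textsc{NExpTime} \cite{PH05}. Hardness is inherited from $\sroiq$ \cite{Kaz08}.\qed
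\end{proof}

\section{A one-sided Myhill--Nerode theorem for role chains}\label{sec:mn}

We show that a non-regular $P$ has many pairwise apart pairs of short contexts. The proof is by contraposition. If there are few such pairs up to a given size, then words of that size have few behaviours, and this forces regularity. All constants in this section depend only on $P$.

\subsection{Reduction to binary productions}

Replace each production $A\to B_1\ldots B_q$ with $q\ge3$ by
\[
A\to B_1X_2,\quad X_2\to B_2X_3,\quad\ldots,\quad X_{q-1}\to B_{q-1}B_q,
\]
where the $X_i$ are fresh. Call the resulting grammar $G$, call its alphabet $N\supseteq\Sigma$, and put $g=|N|$. Fresh letters occur only as right children in binary productions, or as roots of derivation trees.

A \emph{$G$-context} is a tuple $(A,w,B,y)$ with $A,B\in N$, $w,y\in\Sigma^*$, and $A\Rightarrow^*_G wBy$. We write it as $A\cx{w}{y}B$. Apartness is defined as before, using derivability in $G$. Contexts compose:
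\[
A\cx{w}{y}B\cx{w'}{y'}C\quad\text{implies}\quad A\cx{ww'}{y'y}C .
\]

\begin{lemma}\label{lem:trim}
There is a constant $\kappa$ such that, whenever there are $\kappa n$ pairwise apart pairs of $G$-contexts of size at most $\ell$, there are $n$ pairwise apart pairs of contexts of size at most $\ell$.
\end{lemma}
\begin{proof}
Fix a derivation tree for each $G$-context. Cut its spine at the first and last nodes labelled in $\Sigma$, obtaining a top, a middle, and a bottom. The middle is a context. If there is no such node, the whole spine is the top, and the middle is declared to be one fixed context of size $0$. Tops and bottoms have spines of bounded length. Their letters, productions, and left/right turns therefore form one of finitely many \emph{signatures}.

Suppose two $G$-contexts have the same signature. In their tops and bottoms we can combine the left subtrees of either one with the right subtrees of the other. Hence, if their middles are not apart, they are not apart either. Choose $n$ pairs with the same two signatures and pass to their middles.\qed
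\end{proof}

\subsection{Compression of derivations}

Fix $n\ge2$ and $\ell$. Lemmas~\ref{lem:window}--\ref{lem:regular} are proved under the following hypothesis.
\begin{quote}
$H(n,\ell)$: there are no $n$ pairwise apart pairs of $G$-contexts of size at most $\ell$.
\end{quote}
In this subsection all $G$-contexts have size at most $\ell$.

A \emph{test} is a triple $(A,B,y)$ with $A,B\in N$ and $y\in\Sigma^{\le\ell}$. For $w\in\Sigma^{\le\ell}$, let $\col(w)$ be the set of tests $(A,B,y)$ with $A\cx{w}{y}B$. Pairing each context with itself, we obtain from $H(n,\ell)$:
\begin{equation}\label{eq:chain}
\text{if } t_i\in\col(w_i) \text{ and } t_i\notin\col(w_j) \text{ for all } 1\le j<i\le r, \text{ then } r<n .
\end{equation}

A $G$-context $A\cx{w}{y}B$ is \emph{tight} if there is no shorter $w'\in\Sigma^*$ with $w'\Rightarrow^*w$ and $A\cx{w'}{y}B$. If a tight context is a composite of two contexts, then both are tight.

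In every derivation tree of a tight context, each subtree to the left of the spine yields a single letter. Otherwise its yield could be replaced by its root label, which lies in $\Sigma$. So each step along the spine has one of three forms:
\begin{itemize}
\item[-] a \emph{unit step}, labelled $\eps|\eps$;
\item[-] a \emph{left step}, labelled $a|\eps$ with $a\in\Sigma$;
\item[-] a \emph{right step}, labelled $\eps|z$ with $z\neq\eps$.
\end{itemize}
In particular, a tight context can be split into two tight contexts at any position of $w$.

For $a\in\Sigma$ put $h(a)=\{(A,B):A\cx{a}{\eps}B\}$. Extend $h$ to a morphism from $\Sigma^*$ to the finite monoid of binary relations on $N$. If $(A,B)\in h(w)$, then $A\cx{w}{\eps}B$. Conversely, suppose that part of the spine of a tight context leads from $A$ to $B$, reads $w\ne\eps$, and has no right step. Then $(A,B)\in h(w)$.

A \emph{pattern} is a sequence $(h_1,\ldots,h_m)$ of binary relations on $N$. It \emph{accepts} the test $(A,B,y)$ if there are contexts $A_i\cx{\eps}{y_i}B_i$, for $0\le i\le m$, such that
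\[
A_0=A,\qquad B_m=B,\qquad y=y_m\ldots y_0,\qquad (B_{i-1},A_i)\in h_i\ \ (1\le i\le m).
\]
The pattern of a factorization $w=z_1\ldots z_m$ is $(h(z_1),\ldots,h(z_m))$. It accepts only tests in $\col(w)$. The factorization \emph{carries} $A\cx{w}{y}B$ if its pattern accepts $(A,B,y)$. If two factorizations carry two composable contexts, then their concatenation carries the composite.

Let $e$ be an idempotent relation, and let $w=w_1\ldots w_q$, where each \emph{segment} $w_i$ is nonempty and $h(w_i)=e$. Write $w_{\le t}=w_1\ldots w_t$ and $w_{>t}=w_{t+1}\ldots w_q$. A letter $C$ is \emph{looping} if $(C,C)\in e$. A \emph{cut at $t$} of $A\cx{w}{y}B$ is a decomposition
\[
A\cx{w_{\le t}}{y_1}C\cx{w_{>t}}{y_2}B,\qquad y=y_2y_1 .
\]
Cuts may come from different derivation trees. Put $K=gn$.

\begin{lemma}\label{lem:window}
If $q\ge K$, then every tight context $A\cx{w}{y}B$ has a cut with a looping letter at some $t$ with $1\le t\le K$.
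\end{lemma}
\begin{proof}
Suppose not, and let $f(t)$ be the least value of $|y_1|$ over all cuts at $t$. We claim that $f(t)<f(t+g)$ for $1\le t\le K-g$.

Take a cut at $t+g$ attaining $f(t+g)$. Its first half is tight, so following its spine gives cuts at $t,t+1,\ldots,t+g$, with letters $C_t,\ldots,C_{t+g}$. If $f(t)\ge f(t+g)$, there is no right step between the first and the last of these cuts. Then $(C_i,C_{i+1})\in e$ for $t\le i<t+g$. Two of the $g+1$ letters coincide, and since $e$ is idempotent that letter is looping. This contradiction proves the claim.

For $1\le i\le n$ let $t_i=1+(i-1)g$, and choose a cut at $t_i$ attaining $f(t_i)$, with data $C^i,y_1^i,y_2^i$. Its two halves form a pair of $G$-contexts. If the pairs for some $i<j$ were not apart, we would have
\[
A\cx{w_{\le t_j}}{y_1^i}C^i\cx{w_{>t_j}}{y_2^i}B .
\]
This is a cut at $t_j$ of value $f(t_i)<f(t_j)$, which is impossible. So the $n$ pairs are pairwise apart, contradicting $H(n,\ell)$.\qed
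\end{proof}

\begin{lemma}\label{lem:compress}
There is a constant $c_1$ such that every $w\in\Sigma^{\le\ell}$ has a factorization into at most $n^{c_1}$ factors that carries all tight contexts with left word $w$.
\end{lemma}
\begin{proof}
For $w=\eps$ take the empty factorization. Otherwise we use Simon's theorem \cite{Sim90}: there is a tree, of height bounded in terms of the monoid alone, with the following properties. Its root is labelled $w$, its leaves are labelled by letters, and each inner label is the concatenation of the labels of the children. Moreover, a node with more than two children has children that all have the same idempotent image under $h$.

We construct factorizations bottom-up. It suffices to show that each level multiplies the maximal number of factors by at most $3gn^2$.

A letter needs one factor, since its tight contexts have exactly one left step. At a binary node, concatenate the factorizations of the two children.

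Consider a node $w_1\ldots w_q$ whose children have the idempotent image $e$. Let $S_t$ be the set of tests $(C,B,y)\in\col(w_{>t})$ with $C$ looping. For a looping letter $C$ we have the \emph{idle} context $C\cx{w_{t+1}}{\eps}C$. Hence
\[
S_0\supseteq S_1\supseteq\cdots\supseteq S_q .
\]
By (\ref{eq:chain}), fewer than $n$ of these inclusions are strict. Call $t<q$ \emph{critical} if $t=0$ or $S_t\neq S_{t+1}$. For each critical $t$, \emph{mark} those segments among $w_{t+1},\ldots,w_{t+K}$ that exist. At most $nK$ segments are marked.

Factorize each marked segment as given by induction, and make each maximal run of unmarked segments a single factor. If the children have at most $m\geq 1$ factors each, this gives at most $nKm+nK+1\le3gn^2m$ factors.

Consider a tight context $C\cx{w_{>t}}{y}B$, where $t=0$ or $C$ is looping. We claim that it is a composite of one piece per segment, followed by a context with empty left word, such that each piece is idle or is a tight context on a marked segment. The proof is by downward induction on $t$, the case $t=q$ being trivial.
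\begin{itemize}
\item[-] Suppose $t$ is not critical. Then $(C,B,y)\in S_t=S_{t+1}$. The context is therefore an idle piece followed by $C\cx{w_{>t+1}}{y}B$. The latter is tight, and the induction hypothesis applies.
\item[-] Suppose $t$ is critical and $q-t<K$. All remaining segments are marked, and we split at their boundaries.
\item[-] Suppose $t$ is critical and $q-t\ge K$. Lemma~\ref{lem:window}, applied to $w_{>t}$, gives a cut with a looping letter within the next $K$ segments. Split its first half into pieces on marked segments, and apply the induction hypothesis to its second half.
\end{itemize}

Now take $t=0$. Tight pieces on marked segments are carried by construction. An idle piece is carried by any factorization of its segment, because $h$ is a morphism. The pieces on a run of unmarked segments are all idle at the same looping letter, and the run has image $e$, so one factor carries them. Hence the whole context is carried.\qed
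\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $c_2$ such that the sets $\col(w)$, for $w\in\Sigma^{\le\ell}$, have at most $2^{n^{c_2}}$ distinct unions.
\end{lemma}
\begin{proof}
Let $\lambda$ be such a union, and put $\lambda_0=\emptyset$. While $\lambda_{i-1}\ne\lambda$, choose a shortest word $w_i$ with $\col(w_i)\subseteq\lambda$ and $\col(w_i)\not\subseteq\lambda_{i-1}$. Put $\lambda_i=\lambda_{i-1}\cup\col(w_i)$. By (\ref{eq:chain}) the process stops after fewer than $n$ steps.

Suppose a test in $\col(w_i)$ gives a context that is not tight. Then it belongs to $\col(w')$ for some shorter $w'\Rightarrow^*w_i$. Since $\col(w')\subseteq\col(w_i)\subseteq\lambda$, the choice of $w_i$ gives $\col(w')\subseteq\lambda_{i-1}$. So all tests in $\lambda_i\setminus\lambda_{i-1}$ give tight contexts.

It follows that $\lambda_i$ is the union of $\lambda_{i-1}$ and the set accepted by the pattern that Lemma~\ref{lem:compress} provides for $w_i$. Thus $\lambda$ is determined by fewer than $n$ patterns. Each is a sequence of at most $n^{c_1}$ relations, chosen from a set of size $2^{g^2}$.\qed
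\end{proof}

\subsection{From few behaviours to regularity}

Put $m=2^{g+n^{c_2}}$. The next proof builds an automaton from a finite table, in the manner of \cite{Karp67}. It then checks the automaton against the equations of the grammar, in the spirit of \cite{BH83}.

\begin{lemma}\label{lem:regular}
If $\ell\ge4m^{g+2}$, then $P$ is regular.
\end{lemma}
\begin{proof}
For $A\in N$, let $L_G(A)$ be the set of words over $\Sigma$ derivable from $A$ in $G$. For $j\le\ell$, let $T_j$ be the Boolean matrix with rows $w\in\Sigma^{\le j}$ and columns $(A,z)\in N\times\Sigma^{\le j}$, whose entry is $1$ iff $wz\in L_G(A)$. We view rows as sets of columns.

The columns with $z\ne\eps$ are tests, and $g$ columns have $z=\eps$. By Lemma~\ref{lem:count}, the rows of $T_j$ therefore have at most $m$ distinct unions. So $T_j$ has at most $m$ distinct rows. It also has at most $m$ distinct columns, because a column is determined by the union of the rows that have $0$ in it.

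Put $d=m^{g+1}+1$, so that $2md\le\ell$. The numbers of distinct rows and of distinct columns are nondecreasing in $j$. Hence there is $j\le\ell-d$ such that both numbers are the same for $T_j$ and $T_{j+d}$. Call rows and columns of $T_{j+d}$ \emph{short} if they are indexed in $T_j$. Then every row of $T_{j+d}$ equals a short row, and every column equals a short column.

For a union $U$ of rows of $T_{j+d}$ and $a\in\Sigma$, let $U\cdot a$ be the union of rows whose short part is $\{(A,z):|z|\le j,\ (A,az)\in U\}$. It is unique because the short columns determine all others. It exists because $U=\bigcup_i\row(w_i)$ for short $w_i$, and $\bigcup_i\row(w_ia)$ has the required short part. The map $U\mapsto U\cdot a$ preserves unions, and $\row(w)\cdot a=\row(wa)$ whenever $|w|<j+d$. Hence the regular language
\[
Y_A=\{w:(A,\eps)\in\row(\eps)\cdot w\}
\]
agrees with $L_G(A)$ on all words of length at most $d$.

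By induction on word length, the languages $L_G(A)$ are the only $\eps$-free solution of the system
\begin{equation}\label{eq:system}
Y_A=(L_G(A)\cap\Sigma)\ \cup\bigcup_{A\Rightarrow^*_GBC}Y_BY_C\qquad(A\in N).
\end{equation}
Our languages $Y_A$ satisfy (\ref{eq:system}) on words of length at most $d$. To treat longer words, associate with $w$ the state consisting of $\row(\eps)\cdot w$ and, for each $B\in N$, the union
\[
V_B=\bigcup\{\row(\eps)\cdot w_2 : w=w_1w_2,\ w_1\in Y_B\}.
\]
These states form a deterministic automaton with at most $m^{g+1}$ states. We have $w\in Y_BY_C$ iff $(C,\eps)\in V_B$. So, for $|w|\ge2$, the state of $w$ determines whether (\ref{eq:system}) holds at $w$.

Every state reached by a word of length at least $2$ is reached by a word of length between $2$ and $d$. Thus (\ref{eq:system}) holds everywhere, and $L(A)=L_G(A)=Y_A$ for $A\in\Sigma$.\qed
\end{proof}

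\begin{theorem}\label{thm:sep}
If $P$ is not regular, there is a constant $c$ such that, for every $n\ge2$, there is a family $\Phi_n$ of $n$ pairwise apart pairs of contexts of size at most $2^{n^c}$.
\end{theorem}
\begin{proof}
Let $\ell=4\cdot2^{(g+2)(g+(\kappa n)^{c_2})}$. By Lemma~\ref{lem:regular}, $H(\kappa n,\ell)$ fails. Apply Lemma~\ref{lem:trim}, and choose $c$ so that $\ell\le2^{n^c}$ for all $n\ge2$.\qed
\end{proof}

\section{A counter machine reduction for non-regular chains}

From now on $P$ is not regular, and $c$ and $\Phi_n$ are as in Theorem~\ref{thm:sep}.

\subsection{Balanced terms and supplies}

We describe contexts by terms over a finite set of typed operations. For each $A\in\Sigma$ there is a constant with value $(A,\eps,A,\eps)$.

For each production $B\to C_1\ldots C_q$ of $P$, each position $1\le j\le q$, and all letters $A,H_1,\ldots,H_q$, there is an operation with arguments
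\[
(A,w_0,B,y_0),\quad(C_1,w_1,H_1,y_1),\quad\ldots,\quad(C_q,w_q,H_q,y_q).
\]
Writing $u_i=w_iH_iy_i$, its value is the context
\[
(A,\ \ w_0u_1\ldots u_{j-1}w_j,\ \ H_j,\ \ y_ju_{j+1}\ldots u_qy_0).
\]
The following is the usual balancing of derivation trees (cf.\ \cite{Ruz80}).

\begin{lemma}\label{lem:balance}
There is a constant $D\ge2$ such that, for all $s\ge2$, every context of size at most $2^{(s+1)^c}$ is the value of a term of height less than $s^D$.
\end{lemma}
\begin{proof}
Take a derivation tree in which no letter repeats along a chain of unit productions. Its number $t$ of inner nodes is linear in the length of its yield. If $t=0$, use a constant.

Otherwise, split at the lowest spine node whose subtree has more than $t/2$ inner nodes. Arguments $0$ and $j$ then have at most $t/2$ inner nodes. In each other argument, choose the spine by always moving to a child with the largest number of inner nodes. When such an argument is split in turn, each of its arguments has at most half as many inner nodes. So the number of inner nodes halves every two levels, and the height is $O((s+1)^c)$.\qed
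\end{proof}

A \emph{$k$-supply for $S$} assigns to each pair $(s,i)$, with $2\le s\le S$ and $0\le i\le s$, a $k$-tuple of contexts of size at most $2^{(s+1)^c}$. It is \emph{local} if the tuples with the same $s$ are pairwise apart. It is \emph{global} if all its tuples are pairwise apart.

Let $F_0(s)=s+1$ and $F_{d+1}(s)=F_d^{\,s}(s)$, where the exponent denotes iteration. The second part of the next lemma follows the familiar construction of long controlled sequences \cite{FFSS11}.

\begin{lemma}\label{lem:supply}
For every $S$ there is a local $2$-supply. For every $d$ there is a global $(2d+2)$-supply for $S=F_d(2)-1$.
\end{lemma}
\begin{proof}
For the local supply, assign the members of $\Phi_{s+1}$ to $(s,0),\ldots,(s,s)$.

For the global supply we claim the following, for every $s_0\ge2$. The integers $s\in[s_0,F_d(s_0))$ can be labelled by pairwise apart $2d$-tuples, where the label of $s$ uses only families $\Phi_n$ with $n\le s$.

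For $d=0$ there is only one integer. For $d+1$, the interval is the union of the $s_0$ intervals $[F_d^{\,j}(s_0),F_d^{\,j+1}(s_0))$, for $0\le j<s_0$. Label each of them inductively, and append a different member of $\Phi_{s_0}$ on each. This proves the claim.

Finally take $s_0=2$, and append the label of $s$ to the pair that the local supply assigns to $(s,i)$.\qed
\end{proof}

\subsection{The knowledge bases}

Let $M$ be a deterministic machine with counters $1$ and $2$, both initially zero. It has an initial state $q_0$ and halting states $q_{\rm acc}$ and $q_{\rm rej}$. Given $k\ge1$, we define a $\dle[P]$-KB $\KB^E(M,k)$ and a $\sroiq[P]$-KB $\KB^O(M,k)$. They share the axiom groups (A)--(D) and differ in one final group. All symbols other than those of $\Sigma$ are fresh.

The intended model has \emph{blocks} of $2,3,4,\ldots$ elements, called \emph{names}. The names of a block serve as counter values. When $M$ runs out of values, a larger block is created. Each new name owns $k$ terms, which are forced to be finite by a clock over the preceding block.

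In an RIA, the test $C?$ abbreviates $m_Cm_C^-$, and we add the axiom $C\sqsubseteq\exists m_C.\top$. Thus $C?$ joins every element of $C$ to itself.

\subsubsection{(A) Registers.}
Each \emph{node} has registers $0,\ldots,D$, represented by roles $\pi_0,\ldots,\pi_D$. Certain role names are \emph{steps}:
\begin{itemize}
\item[-] $\n{nb}$ and $\n{run}$ are \emph{initial}: all registers of the target receive the source;
\item[-] $\n{nx}_0$ and $\n{keep}$ copy all registers;
\item[-] $\n{nx}_1$ increments register $1$;
\item[-] $\n{inc}_r$ and $\n{dec}_r$ increment and decrement register $r\in\{1,2\}$;
\item[-] $\n{ct}_i$, for $1\le i\le k$, copies register $0$ into all registers;
\item[-] $\n{ch}_{i,j}$, for an argument index $i$ and $1\le j\le D$, increments register $j$ and copies register $0$ into all registers above $j$.
\end{itemize}
Registers that are not mentioned are copied. For every step $\sigma$ and register $r$ we include
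\[
\top\sqsubseteq\forall\sigma.\n{Node},\qquad \n{Node}\sqsubseteq\exists\pi_r.\n{Name}.
\]
For an initial step $\sigma$ we include $\sigma\pi_r\sqsubseteq W$ for all $r$. For any other step, if register $r$ is to receive the value of register $r'$ plus $\delta$, we include
\[
\theta\,\pi_{r'}^-\,\sigma\,\pi_r\sqsubseteq W,
\]
where $\theta$ is empty, $\n{nx}^-$, or $\n{nx}$ for $\delta=0,+1,-1$, respectively. The step $\sigma$ behaves correctly when these chains return to their starting point.

\subsubsection{(B) Blocks.}
The first block consists of two individuals:
\begin{gather*}
o_0:\n{Name}\sqcap\n{First}\sqcap\neg\n{Last},\qquad o_1:\n{Name}\sqcap\neg\n{First}\sqcap\n{Last},\\
(o_0,o_1):\n{nx},\qquad\{o_i\}\sqsubseteq\forall W.\{o_i\}\quad(i=0,1).
\end{gather*}
Writing $\n{Mid}$ for $\n{New}\sqcap\neg\n{First}$, later blocks are generated by
\begin{gather*}
\n{nx}_0\sqsubseteq\n{nx},\qquad\n{nx}_1\sqsubseteq\n{nx},\qquad\n{New}\sqsubseteq\n{Name},\\
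\top\sqsubseteq\forall\n{nb}.(\n{New}\sqcap\n{First}\sqcap\neg\n{Last}),\qquad
\n{New}\sqcap\n{First}\sqsubseteq\exists\n{nx}_0.\n{Mid},\\
\n{Mid}\sqcap\exists\pi_1.\neg\n{Last}\sqsubseteq\neg\n{Last}\sqcap\exists\n{nx}_1.\n{Mid},\qquad
\n{Mid}\sqcap\exists\pi_1.\n{Last}\sqsubseteq\n{Last}.
\end{gather*}

\subsubsection{(C) The machine.}
We include $\n{Name}\sqcap\n{First}\sqsubseteq\exists\n{run}.\n{St}_{q_0}$ and $\n{St}_{q_{\rm rej}}\sqsubseteq\bot$. If state $q$ increments counter $r$ and moves to $q'$, we include
\[
\n{St}_q\sqcap\exists\pi_r.\neg\n{Last}\sqsubseteq\exists\n{inc}_r.\n{St}_{q'},\qquad
\n{St}_q\sqcap\exists\pi_r.\n{Last}\sqsubseteq\forall\pi_0.\exists\n{nb}.\top .
\]
If $q$ moves to $q'$ when counter $r$ is zero, and otherwise decrements it and moves to $q''$, we include
\[
\n{St}_q\sqcap\exists\pi_r.\n{First}\sqsubseteq\exists\n{keep}.\n{St}_{q'},\qquad
\n{St}_q\sqcap\exists\pi_r.\neg\n{First}\sqsubseteq\exists\n{dec}_r.\n{St}_{q''}.
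\]

\subsubsection{(D) Terms.}
There is a concept $\n{Ty}_{A,B}$ for each type and a concept $\n{Op}_f$ for each operation, including the constants. For $i\le k$ and $a\in\{1,2,3,4\}$ we include
\[
\n{New}\sqsubseteq\exists\n{ct}_i.\bigsqcup_{A,B}\n{Ty}_{A,B},\qquad
\n{Ty}_{A,B}\sqsubseteq\!\!\bigsqcup_{f\text{ of result type }(A,B)}\!\!\n{Op}_f,\qquad
\n{Op}_f\sqsubseteq\exists p_a.\top .
\]
If argument $i$ of $f$ has type $(A,B)$, we include $\n{ch}_{i,j}\sqsubseteq\n{ch}_i$ for all $j$, and
\begin{equation}\label{eq:tick}
\n{Op}_f\sqsubseteq\bigsqcup_{j=1}^D\big(\forall\pi_j.\neg\n{Last}\sqcap\exists\n{ch}_{i,j}.\n{Ty}_{A,B}\big).
\end{equation}

The $p_a$-successors of a node are its \emph{ports}. The left word of a term will be spelled from port $1$ to port $2$, and the right word from port $3$ to port $4$. Write $(i,a)$ for port $a$ of argument $i$, and $(\bullet,a)$ for port $a$ of the node itself. A \emph{wire} $(i,a)\to(i',a')$ of $f$ is the chain
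\[
p_a^-\ \n{ch}_i^-\ \n{Op}_f?\ \n{ch}_{i'}\ p_{a'},
\]
where $\n{ch}_\bullet$ is omitted.

A constant has the silent wires $(\bullet,1)\to(\bullet,2)$ and $(\bullet,3)\to(\bullet,4)$. An operation with parameters $q,j,H_1,\ldots,H_q$ has the silent wires
\begin{gather*}
(\bullet,1)\to(0,1),\qquad(0,2)\to(1,1),\qquad(i,4)\to(i+1,1)\quad(1\le i<q),\\
(j,2)\to(\bullet,2),\qquad(\bullet,3)\to(j,3),\qquad(q,4)\to(0,3),\qquad(0,4)\to(\bullet,4).
\end{gather*}
For $1\le i\le q$ with $i\ne j$, it also has a wire $(i,2)\to(i,3)$ labelled $H_i$. Finally, for $i\le k$ and each type $(A,B)$, there is a \emph{jump wire} labelled $B$:
\[
p_2^-\ \n{ct}_i^-\ J_i\ \n{ct}_i\ \n{Ty}_{A,B}?\ p_3 .
\]

We include $p_a^-p_a\sqsubseteq T$ and $TT\sqsubseteq T$. We add $u\sqsubseteq T$ for each silent wire $u$, and $TuT\sqsubseteq H$ for each wire $u$ labelled $H$. These last RIAs are the only ones in $Q$ that mention $\Sigma$. We forbid an $A$-edge from the start of a term to the end of a term of type $(A,B)$:
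\begin{gather}
\top\sqsubseteq\forall\n{ct}_i.\forall p_1.\n{Start},\qquad
\exists\n{ct}_i^-.\top\sqcap\n{Ty}_{A,B}\sqsubseteq\forall p_4.\n{End}_A,\notag\\
\n{Start}\sqsubseteq\forall A.\neg\n{End}_A.\label{eq:forbid}
\end{gather}
Jumps are produced by roles $\n{Sep}_\tau$, for $\tau\in\{1,\ldots,k\}\times\{+,-\}$:
\begin{equation}\label{eq:jump}
W\,\n{Sep}_{i,+}\sqsubseteq J_i,\qquad\n{Sep}_{i,-}^-\,W^-\sqsubseteq J_i .
\end{equation}

\subsubsection{(E) Separation by Boolean roles.}
This group completes $\KB^E(M,k)$. It contains $\n{Own}_0\sqcap\n{Own}_1\sqsubseteq\bot$, $\n{Reg}_0\sqcap\n{Reg}_1\sqsubseteq\bot$, and the inclusions
\[
R\sqsubseteq\big(E_0\sqcap(X_0\times Y_0)\big)\sqcup\big(E_1\sqcap(X_1\times Y_1)\big).
\]
Here $(R,X,Y)$ ranges over $(\n{nx},\n{Own},\n{Own})$, the triples $(\pi_r,\n{Reg},\n{Own})$, the triples $(\sigma,\n{Own},\n{Reg})$ for initial steps, and the triples $(\sigma,\n{Reg},\n{Reg})$ for the other steps. For $b=0,1$ it also contains
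\begin{equation}\label{eq:cover}
E_b\sqcap(\n{Own}_b\times\n{Own}_b)\sqcap\neg id(\top)\sqsubseteq\bigsqcup_\tau\n{Sep}_\tau .
\end{equation}

\subsubsection{(O) Separation by directories.}
This group completes $\KB^O(M,k)$. Each name owns a directory with an entry for every name. For $t\in\{\n{nx},\n{nb}\}$, with a fresh role $t'$ for each, we include
\begin{gather*}
\n{Name}\sqsubseteq\exists\n{dir}.(\n{Dir}\sqcap\exists\rho.\{o_0\}),\qquad
\n{Dir}\sqcap\exists\rho.\exists t.\top\sqsubseteq\exists t'.(\n{Dir}\sqcap\exists\rho.\exists t^-.\n{Name}),\\
\rho^-t'\rho\,t^-\sqsubseteq W,\qquad\n{Name}?\sqsubseteq W,\qquad
\n{Dir}\sqsubseteq\n{Me}\sqcup\bigsqcup_\tau\n{Lab}_\tau,\qquad
\top\sqsubseteq{\le}1\,\rho^-.\n{Me},\\
\n{dir}\sqsubseteq\n{Dn},\qquad t'\sqsubseteq\n{Dn},\qquad\n{Dn}\,\n{Dn}\sqsubseteq\n{Dn},\qquad
\n{Dn}\ \n{Lab}_\tau?\ \rho\sqsubseteq\n{Sep}_\tau .
\end{gather*}
The roles $\n{nx}$, $\n{nb}$, and the inverses of $\n{dir}$, $\n{nx}'$, $\n{nb}'$ are declared functional.

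\medskip
In both KBs the auxiliary RIAs are ordered. Put all remaining roles at the bottom, followed by the levels
\[
\{\n{nx},\n{ch}_i\}\prec\{\n{Dn}\}\prec\{W,\n{Sep}_\tau,T\}\prec\{J_i\}\prec\Sigma .
\]
All roles that are counted in $\KB^O$, or used in role terms in $\KB^E$, are simple. Both KBs are computable from $M$ and $k$.

\subsection{Correctness of the reduction}

For Lemmas~\ref{lem:step}--\ref{lem:next}, fix a model of either KB. A \emph{probe} is a pair of elements joined by the left-hand side of an RIA with right-hand side $W$. A name $z$ is \emph{rigid} if every probe from $z$ to a name ends in $z$.

A \emph{rigid block of length $s$} is a sequence $z_0,\ldots,z_s$ of rigid names with $(z_i,z_{i+1})\in\n{nx}$, such that $z_i\in\n{First}$ iff $i=0$, and $z_i\in\n{Last}$ iff $i=s$. By (B), $o_0,o_1$ is a rigid block of length $1$. Given such a block, a node $\nu$ \emph{holds} $a$ in register $r$ if $(\nu,z_a)\in\pi_r$. We do not assume that $\pi_r$ is functional.

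\begin{lemma}\label{lem:step}
Fix a rigid block of length $s$. The target of an initial step from $z_0$ holds $0$ in every register. If $\nu$ holds given values and $(\nu,\nu')\in\sigma$ for a non-initial step $\sigma$, then $\nu'$ holds the values prescribed by $\sigma$, provided that they lie in $\{0,\ldots,s\}$.
\end{lemma}
\begin{proof}
Let $a$ be the value prescribed for register $r$. The target is a node, so it has a $\pi_r$-successor $x$ that is a name. By (A), $(z_a,x)$ is a probe. Hence $x=z_a$.\qed
\end{proof}

\begin{lemma}\label{lem:noloop}
If $x\in\n{New}$ holds $0$ in register $0$ with respect to a rigid block, then $(x,x)\notin J_i$ for every $i\le k$.
\end{lemma}
\begin{proof}
Choose a $\n{ct}_i$-successor of $x$ in some $\n{Ty}_{A,B}$. Unfold it into a tree by choosing an operation at each node, and witnesses for (\ref{eq:tick}).

By Lemma~\ref{lem:step}, the root holds $0$ in all registers. Suppose a node holds $(0,a_1,\ldots,a_D)$ and a child is chosen through $\n{ch}_{i',j}$. Then $\forall\pi_j.\neg\n{Last}$ gives $a_j<s$, where $s$ is the length of the block. So the child holds $(0,a_1,\ldots,a_{j-1},a_j+1,0,\ldots,0)$, which is lexicographically larger. The tree is therefore finite. It is a well-typed term, and its value is a context $(A,w,B,y)$.

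Choose four ports at each node. By induction on the term, the wires form a walk spelling $w$ from port $1$ to port $2$ of the root, and a walk spelling $y$ from port $3$ to port $4$. If $(x,x)\in J_i$, a jump wire labelled $B$ connects the two walks.

The role $T$ is transitive and is reflexive on ports, so it absorbs the silent wires. We obtain a path of $\Sigma$-edges spelling $wBy\in L(A)$, from an element of $\n{Start}$ to an element of $\n{End}_A$. By $P$ its ends are joined by $A$, contradicting (\ref{eq:forbid}).\qed
\end{proof}

In a model of $\KB^O$, call a name $z$ \emph{listed} if there is a word $t_1\ldots t_r$ over $\{\n{nx},\n{nb}\}$ with the following property. From \emph{every} name $x$, some path $\n{dir}\,t_1'\ldots t_r'$ leads to an element of $\n{Dir}$ with a $\rho$-edge to $z$. We call that element an \emph{entry of $x$ for $z$}. In a model of $\KB^E$ we regard all names as listed.

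\begin{lemma}\label{lem:rigid}
\begin{itemize}
\item[(a)] The name $o_0$ is listed. If $z$ is listed and rigid, $z'$ is a name, and $(z,z')\in t$ for some $t\in\{\n{nx},\n{nb}\}$, then $z'$ is listed.
\item[(b)] A listed name $z$ with $(z,z)\notin J_i$ for all $i$ is rigid.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Only $\KB^O$ needs an argument, and the claim about $o_0$ is an axiom. Take an entry of any name for $z$. By (O), it has a $t'$-successor in $\n{Dir}$, with a $\rho$-edge to an element $x'$ that has a $t$-predecessor $x\in\n{Name}$. Then $(z,x)$ is a probe, so $x=z$. Since $t$ is functional, $x'=z'$.

(b) Let $(z,x)$ be a probe ending in a name. By (\ref{eq:jump}), $(x,z)\in\n{Sep}_\tau$ would give $(z,z)\in J_i$ for some $i$. Hence $(x,z)$ lies in no $\n{Sep}_\tau$.

In $\KB^E$, follow the probe edge by edge. By the inclusions and disjointness axioms of (E), all its edges lie in one $E_b$, and both its ends lie in $\n{Own}_b$. Now (\ref{eq:cover}) gives $x=z$.

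In $\KB^O$, an entry of $x$ for $z$ lies in no $\n{Lab}_\tau$, so it lies in $\n{Me}$. The pair $(z,z)$ is also a probe, so the same holds for an entry of $z$ for $z$. By ${\le}1\,\rho^-.\n{Me}$, the two entries coincide. They are reached from $x$ and $z$ by the same sequence of inverse-functional roles. Hence $x=z$.\qed
\end{proof}

\begin{lemma}\label{lem:next}
Let $z_0,\ldots,z_s$ be a rigid block of listed names. If $z_0$ has an $\n{nb}$-successor, then there is a rigid block of listed names of length $s+1$.
\end{lemma}
\begin{proof}
Let $x_0$ be the successor. By (B) and Lemma~\ref{lem:step}, it starts an $\n{nx}$-path $x_0,\ldots,x_{s+1}$ of elements of $\n{New}$. All of them hold $0$ in register $0$, and $x_{i+1}$ holds $i$ in register $1$. Only $x_0$ is in $\n{First}$, and only $x_{s+1}$ is in $\n{Last}$.

By Lemma~\ref{lem:noloop}, none of them has a $J_i$-loop. Apply parts (a) and (b) of Lemma~\ref{lem:rigid} alternately along $z_0,x_0,\ldots,x_{s+1}$. This shows that each $x_i$ is listed and rigid.\qed
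\end{proof}

\begin{theorem}\label{thm:sound}
If $M$ rejects, then $\KB^E(M,k)$ and $\KB^O(M,k)$ are inconsistent.
\end{theorem}
\begin{proof}
Suppose there is a model. By Lemma~\ref{lem:rigid}(a), the rigid block $o_0,o_1$ consists of listed names.

In any rigid block of length $s$, group (C) and Lemma~\ref{lem:step} reproduce the run of $M$ as long as its counters do not exceed $s$. The simulation cannot reach $q_{\rm rej}$. So it reaches an increment of a counter with value $s$, and this forces an $\n{nb}$-successor of $z_0$.

By Lemma~\ref{lem:next}, there are rigid blocks of every length. In a block long enough for the entire run, the simulation does reach $q_{\rm rej}$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:complete}
Suppose $M$ accepts and its counters never exceed $S\ge1$. If there is a local $k$-supply for $S$, then $\KB^E(M,k)$ is consistent. If there is a global one, then $\KB^O(M,k)$ is consistent.
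\end{theorem}
\begin{proof}
We build a model from the following pairwise distinct elements.
\begin{itemize}
\item[-] For $1\le s\le S$ there is a block $z_{s,0},\ldots,z_{s,s}$, linked by $\n{nx}$, with $z_{1,i}=o_i$. The role $\n{nb}$ joins $z_{s,0}$ to $z_{s+1,0}$. The names of a block $s\ge2$ are in $\n{New}$, and their registers point into block $s-1$ as in the proof of Lemma~\ref{lem:next}.
\item[-] Each block has a chain of nodes following the run of $M$, up to acceptance or up to the first overflow. An overflow occurs only for $s<S$, where the required $\n{nb}$-edge exists.
\item[-] For $s\ge2$, the name $z_{s,i}$ has one term for each context that the supply assigns to $(s,i)$. By Lemma~\ref{lem:balance}, these terms can be chosen of height less than $s^D$. A node at depth $a$ holds, in registers $1,\ldots,D$, the base-$s$ digits of $a$, most significant first. The digits are represented by the $s$ names of block $s-1$, and register $0$ points to $z_{s-1,0}$. Each term node has four ports of its own.
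\end{itemize}
Give the concept names their indicated meanings, and interpret $m_C$ as the identity on $C$. Each register of each node has one value, and every step follows its instruction.

For two distinct names $x,z$, we choose a label $\tau(x,z)$ whenever they lie in the same block (for $\KB^E$), or always (for $\KB^O$). If either name is in the first block, the label is arbitrary. Otherwise, for some $i$, their $i$-th contexts $(A_x,w_x,B_x,y_x)$ and $(A_z,w_z,B_z,y_z)$ are apart. Choose $(i,+)$ if $w_xB_zy_z\notin L(A_z)$, and $(i,-)$ otherwise. In the latter case $w_zB_xy_x\notin L(A_x)$.

For $\KB^E$, let $b=s\bmod2$. Put block $s$ in $\n{Own}_b$, and put the nodes whose registers point into block $s$ in $\n{Reg}_b$. Together they form one $E_b$-class. The classes for distinct $s$ of the same parity are disjoint, and all other classes are singletons. Put each labelled pair $(x,z)$ in $\n{Sep}_{\tau(x,z)}$. Then (E) holds.

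For $\KB^O$, give each name $x$ a private copy of the tree formed by all names under $\n{nx}$ and $\n{nb}$. Its edges are $\n{nx}'$ and $\n{nb}'$, its root is the $\n{dir}$-successor of $x$, and $\rho$ sends each copy to its original. Put the copy of $x$ in $\n{Me}$, and the copy of $z\ne x$ in $\n{Lab}_{\tau(x,z)}$. Then the concept inclusions and functionality axioms of (O) hold.

In both cases, interpret the non-simple roles by the least relations that satisfy the RIAs. Every probe returns to its starting name, so $W$ is contained in the identity on names. By (\ref{eq:jump}), if $(x,z)\in J_i$ and both names own terms, then their $i$-th contexts satisfy
\begin{equation}\label{eq:zero}
w_xB_zy_z\notin L(A_z).
\end{equation}

Only (\ref{eq:forbid}) remains to be checked. An $A$-edge between two ports comes from a directed walk of wires whose labels spell a word of $L(A)$. Here we use that $P$ has no inverses.

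Apart from jumps, the wires of each term form two disjoint directed paths. They lead from port $1$ to port $2$, and from port $3$ to port $4$, of the root. Jumps lead from port $2$ of a root to port $3$ of a root, and no wire leaves port $4$ of a root. So a walk from $\n{Start}$ to $\n{End}_A$ uses exactly one jump. It spells $w_xB_zy_z$ for some $(x,z)\in J_i$ with $A_z=A$. By (\ref{eq:zero}), this word is not in $L(A)$.\qed
\end{proof}

\subsection{Complexity issues}

We now return to an arbitrary finite set $P$ of RIAs without inverses.

\begin{theorem}\label{thm:dle}
Consistency of $\dle[P]$-KBs is decidable if and only if $P$ is regular.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:upper}. Suppose $P$ is not regular. By Lemma~\ref{lem:supply} and Theorems~\ref{thm:sound} and~\ref{thm:complete}, $\KB^E(M,2)$ is consistent if $M$ accepts and inconsistent if $M$ rejects. The accepting and the rejecting two-counter machines form recursively inseparable sets, since such machines simulate Turing machines \cite{Min67}.\qed
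\end{proof}

Recall that \textsc{Ackermann} is the class of problems decidable in time $F_{p(n)}(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive many-one reductions, and no hard problem is primitive recursive \cite{Sch16}.

\begin{theorem}\label{thm:sroiq}
Consistency of $\sroiq[P]$-KBs is \textsc{N2ExpTime}-complete if $P$ is regular, and \textsc{Ackermann}-hard otherwise.
\end{theorem}
\begin{proof}
The regular case is Proposition~\ref{prop:upper}. For the other case, take a problem in \textsc{Ackermann} and an input for it. Minsky's simulation \cite{Min67} has elementary overhead, and $F_{d+1}(2)=F_d(F_d(2))\ge F_d(d)$. So we can compute, primitive recursively, a number $d$ and a halting two-counter machine $M$ with two properties: its counters stay below $F_d(2)$, and it accepts exactly if the input is positive.

By Lemma~\ref{lem:supply} and Theorems~\ref{thm:sound} and~\ref{thm:complete}, $\KB^O(M,2d+2)$ is consistent exactly in that case.\qed
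\end{proof}

\section{Remarks on different versions of the result}

The two lower bounds differ for one reason. In $\dle[P]$, the equivalence roles confine each probe to one block, so only names of the same block must be apart. In $\sroiq[P]$ all names must be apart, and Theorem~\ref{thm:sep} does not compare the families $\Phi_n$ for different $n$. When one family serves all blocks, we obtain undecidability.

\begin{corollary}\label{cor:pump}
Suppose $uAv\in L(A)$, and $u^iAv^j\notin L(A)$ either for all $i<j$ or for all $i>j$. Then consistency of $\sroiq[P]$-KBs is undecidable.
\end{corollary}
\begin{proof}
The contexts $(A,u^i,A,v^i)$ are pairwise apart, so $P$ is not regular. Assign them in order to the pairs $(2,0),(2,1),(2,2),(3,0),\ldots$. Block $s$ receives contexts of size $O(s^2)$. After enlarging $c$ and $D$ if necessary, this is a global $1$-supply for every $S$. Argue as in Theorem~\ref{thm:dle}, using $\KB^O(M,1)$.\qed
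\end{proof}

\begin{example}
The corollary applies to the single axiom
\[
\mathit{hasParent}\ \ \mathit{cousinOf}\ \ \mathit{hasChild}\ \sqsubseteq\ \mathit{cousinOf}.
\]
It still applies after adding $\mathit{cousinOf}\ \mathit{hasChild}\sqsubseteq\mathit{cousinOf}$. In that case the grammar expresses only an inequality between the two exponents.
\end{example}

Theorem~\ref{thm:sep} depends on the fact that every letter of the grammar can label an edge. Consider instead the terminal language $\{a^ib^j:i\ne j\}$. Call two pairs $(a^i,b^j)$ and $(a^{i'},b^{j'})$ from this language apart if $i'=j$ or $i=j'$. No four such pairs are pairwise apart, although the language is context-free and not regular. In our proof, access to all letters is what makes the two halves of a cut into contexts in Lemma~\ref{lem:window}.

\section{Conclusions and future work}

For inverse-free role chains, in the presence of ordered auxiliary RIAs, regularity is exactly the restriction that full existential quantification requires in the two logics studied here. It characterizes decidability for the existential variant $\dle[P]$ of $\dl$. For $\sroiq[P]$ it characterizes the existence of a primitive recursive decision procedure. So no weakening of the ordering condition of $\sroiq$ that admits one non-regular inverse-free set, together with these auxiliary RIAs, can have such a procedure.

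We have not proved that $\sroiq[P]$ is undecidable for every non-regular $P$. By Theorems~\ref{thm:sound} and~\ref{thm:complete}, it would suffice to find one $k$ for which global $k$-supplies exist for all $S$.

We also leave open the case of inverses inside $P$. There, derivability in the grammar no longer coincides with entailment \cite{DN05}, and paths may traverse a term backwards. Finally, our reduction uses auxiliary RIAs, and we do not know how the classification changes when $P$ contains the only chain axioms of the knowledge base.

\end{document}
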